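# BFGS-ADMM: Tight Dependence on the Condition Number and Linear Convergence without Safeguards

Claude

*Autonomous unpublished manuscript*

**Abstract.** BFGS-ADMM minimizes a sum of smooth, strongly convex costs and a convex regularizer over a network, with one quasi-Newton step and one communication round per iteration. Its known guarantee assumes uniformly bounded BFGS matrices. It needs a proximal parameter of order $\kappa M_f$ and certifies no fewer than order $\kappa^2$ iterations per digit of accuracy, where $M_f$ is the smoothness constant and $\kappa$ is the condition number. We improve this guarantee in two ways. If the matrices are bounded by $\nu$, every proximal parameter above $2(M_f+\nu)$ gives global linear convergence, for all penalty parameters. On a fixed network with $\nu=O(M_f)$, this yields $O(\kappa)$ iterations per digit, and we prove a matching lower bound for every fixed choice of hyperparameters. We then remove the boundedness assumption. With unmodified BFGS updates and no line search, the method converges linearly under an explicit parameter condition, and $O(\kappa^{3/2})$ iterations per digit suffice. The rates do not depend on the dimension.

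## I. INTRODUCTION

Many tasks in control, estimation and machine learning require networked agents to fit a common model without pooling their data. They take the form

$$\underset{\hat x\in\mathbb R^d}{\text{minimize}}\ \Big\{\sum_{i=1}^m f^i(\hat x)+g(\hat x)\Big\},\tag{1}$$

where $f^i$ is known only to agent $i$ and $g$ is convex. We take each $f^i$ to be $m_f$-strongly convex with an $M_f$-Lipschitz gradient, and study how the iteration count depends on $\kappa=M_f/m_f$.

First order methods are well understood in this respect. For $g=0$ and a fixed network, NIDS [2] and EXTRA [3] need $O(\kappa)$ iterations per digit, and accelerated methods need $O(\sqrt\kappa)$ [4]. Methods that use curvature include DQM [5], Newton tracking [6] and the quasi-Newton schemes [7]–[9]. Their global guarantees are often weaker than those of first order methods. For instance, the bound in [6] contains a term $\kappa^2$.

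Among primal-dual methods, the closest work is BFGS-ADMM of Li, Gong, Freris, Voulgaris and Stipanović [1]. Theorem 1 of [1] assumes that the BFGS matrices satisfy $B_t\prec\nu I$ and that the proximal parameter satisfies $\epsilon>2(m_f+M_f)\kappa$. It gives a contraction factor $1/(1+\delta)$ with

$$\delta<\frac{2m_fM_f}{(m_f+M_f)\epsilon}<\frac1{(1+\kappa)^2}.$$

The later works [10], [11] obtain linear rates for a different iteration, which approximates the whole primal Hessian of the augmented Lagrangian. General variable metric results [12], [13] require bounded metrics with summable increases, which BFGS does not guarantee a priori. We know of no earlier analysis of BFGS-ADMM that is linear in $\kappa$, or that dispenses with a bound on $B_t$ for general strongly convex costs.

**Contributions:** (i) Under the assumptions of [1], we lower the requirement on the proximal parameter to $\epsilon>2(M_f+\nu)$ and the dependence on $\kappa$ from quadratic to linear (Theorem 1). (ii) We prove global linear convergence *without any bound on the BFGS matrices*, with dependence $\kappa^{3/2}$ (Theorem 2). (iii) We show that no fixed hyperparameters give a global guarantee better than linear in $\kappa$, so (i) is tight (Theorem 3).

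Our proofs use the primal-dual metric of Condat and Vũ [14], [15], the device of tracking successive differences from He and Yuan [16], and the trace argument of Powell [17], [18]. The new ingredient is the use of the secant equation inside the inequality for successive differences. There it turns the quasi-Newton error into terms that the iteration dissipates without help from strong convexity.

**Notation:** Superscripts index agents and subscripts index iterations. Norms are Euclidean or spectral, and $\|x\|_P^2=x^\top Px$. The all-ones vector is $\mathbf 1$, and $\mathbf{prox}_{\mu g}(v)$ minimizes $g(\theta)+\frac1{2\mu}\|\theta-v\|^2$. An error bound proportional to $e^{-\delta t}$ corresponds to $O(1/\delta)$ iterations per digit.

## II. PRELIMINARIES

### A. Problem formulation

The $m\ge2$ agents form a connected undirected graph, and $\mathcal N_i$ is the set of neighbors of agent $i$. Let $E_s$ and $\Delta$ be the Kronecker products with $I_d$ of the signed incidence matrix and the degree matrix. The Laplacians $L_s=E_s^\top E_s$ and $L_u=2\Delta-L_s$ are positive semidefinite.

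Stack the local variables $x^i$ into $x\in\mathbb R^{md}$ and put $F(x)=\sum_if^i(x^i)$. Fix an agent $l$ and define $C$ by $Cx=x^l$. Problem (1) is equivalent to minimizing $F(x)+g(\theta)$ subject to $E_sx=0$ and $Cx=\theta$.

*Assumption 1.* Each $f^i$ is $m_f$-strongly convex and has an $M_f$-Lipschitz gradient, where $0<m_f\le M_f$.

*Assumption 2.* The regularizer $g$ is proper, closed and convex.

Both assumptions are in force throughout.

### B. The BFGS update

Let $s_t=x_{t+1}-x_t$ and $d_t=\nabla F(x_{t+1})-\nabla F(x_t)$. Assumption 1 gives, for the stacked vectors and for each block,

$$m_f\|s_t\|^2\le s_t^\top d_t,\qquad \|d_t\|^2\le M_f\,s_t^\top d_t.\tag{2}$$

The matrix $B_t$ is block diagonal, and we write $q_t=B_ts_t$. Starting from $B_0^i\succ0$, the BFGS update is

$$B^i_{t+1}=B^i_t-\frac{q_t^i(q_t^i)^\top}{(s_t^i)^\top q_t^i}+\frac{d_t^i(d_t^i)^\top}{(s_t^i)^\top d_t^i},\tag{3}$$

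with $B^i_{t+1}=B^i_t$ if $s^i_t=0$. It preserves positive definiteness and satisfies the secant equation $B_{t+1}s_t=d_t$.

## III. ALGORITHMIC DESCRIPTION

Given $\mu_1,\mu_2,\epsilon>0$, define the diagonal matrix $D=\frac1{\mu_1}\Delta+\frac1{\mu_2}C^\top C+\epsilon I$. The BFGS-ADMM iteration [1, Lemma 1] is

$$\begin{aligned}
x_{t+1}&=x_t-(B_t+D)^{-1}\Big\{\nabla F(x_t)+E_s^\top\alpha_t+C^\top\lambda_t+\tfrac1{2\mu_1}L_sx_t+\tfrac1{\mu_2}C^\top(x_t^l-\theta_t)\Big\},\\
\theta_{t+1}&=\mathbf{prox}_{\mu_2g}(x^l_{t+1}+\mu_2\lambda_t),\\
\alpha_{t+1}&=\alpha_t+\tfrac1{2\mu_1}E_sx_{t+1},\\
\lambda_{t+1}&=\lambda_t+\tfrac1{\mu_2}(x^l_{t+1}-\theta_{t+1}).
\end{aligned}\tag{4}$$

Since $B_t+D$ is block diagonal, an iteration costs each agent one gradient and one exchange with its neighbors. We allow arbitrary initial values $x_0,\theta_0,\alpha_0,\lambda_0$.

To treat both constraints together, set

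$$K=\begin{bmatrix}E_s/\sqrt{2\mu_1}\\ C/\sqrt{\mu_2}\end{bmatrix},\qquad y_t=\begin{bmatrix}\sqrt{2\mu_1}\,\alpha_t\\ \sqrt{\mu_2}\,\lambda_t\end{bmatrix},\qquad \mathcal H=\begin{bmatrix}D&K^\top\\K&I\end{bmatrix},$$

and define the constants

$$c=\|D\|-\epsilon,\qquad \Lambda=\epsilon+c,\qquad \sigma=\lambda_{\min}(K^\top K),\qquad \rho=\min\{m_f,\sigma\},\qquad \chi=\frac c\sigma .$$

Connectivity makes $K$ injective, so $\sigma>0$. Neither $c$ nor $\sigma$ depends on $\epsilon$. The network condition number $\chi$ depends only on the graph, on $l$ and on the ratio $\mu_2/\mu_1$.

The identity $D-K^\top K=\epsilon I+\frac1{2\mu_1}L_u$ gives $\sigma I\preceq K^\top K\preceq cI$ and

$$\epsilon\|x\|^2+\|Kx+y\|^2\le\|(x,y)\|^2_{\mathcal H}\le2\Lambda\|x\|^2+2\|y\|^2.\tag{5}$$

Moreover, $\|K^\top y\|^2\ge\sigma\|y\|^2$ for every $y$ in the range of $K$.

We work with the differences

$$r_t=y_t-y_{t-1},\qquad v_t=s_{t+1}-s_t,\qquad p_t=d_t+K^\top(2r_{t+1}-r_t).$$

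**Lemma 1.** Consider (4) with any symmetric matrices $B_t\succeq0$. For $t\ge1$, we have $\lambda_t\in\partial g(\theta_t)$, the vector $r_t$ lies in the range of $K$, and

$$q_t+Ds_t+\nabla F(x_t)+K^\top(y_t+r_t)=0,\tag{6}$$

$$q_{t+1}-q_t+Dv_t+p_t=0,\tag{7}$$

$$r_{t+1}^\top(Ks_t+r_t-r_{t+1})\ge0.\tag{8}$$

*Proof:* See Appendix A.

## IV. CONVERGENCE ANALYSIS

We call $u_\star=(x_\star,y_\star)$, with $y_\star=(\sqrt{2\mu_1}\alpha_\star,\sqrt{\mu_2}\lambda_\star)$, a primal-dual solution if it satisfies the **KKT conditions**

$$\nabla F(x_\star)+K^\top y_\star=0,\qquad E_sx_\star=0,\qquad\lambda_\star\in\partial g(x^l_\star).$$

The second condition makes all blocks of $x_\star$ equal. Summing the blocks of the first condition shows that their common value solves (1).

For $t\ge1$, let $u_t=(x_t,y_{t-1})$ and $w_t=u_{t+1}-u_t=(s_t,r_t)$. The analysis uses four nonnegative scalars:

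$$R_t=\|w_t\|_{\mathcal H}^2,\qquad N_t=\|w_{t+1}-w_t\|^2_{\mathcal H},\qquad b_t=s_t^\top q_t,\qquad h_t=s_t^\top d_t.$$

By (5), $N_t\ge\epsilon\|v_t\|^2$. The next two lemmas hold for any symmetric matrices $B_t\succeq0$.

**Lemma 2.** For $t\ge1$,

$$R_{t+1}+2b_{t+1}\le R_t+2b_t-N_t-2h_t+2(q_t-d_t)^\top v_t.\tag{9}$$

*Proof:* See Appendix B.

**Lemma 3.** Suppose that $q_t\to0$ and that $R_t\le Ae^{-\delta t}$ for $t\ge1$, where $0<\delta\le1$. Then there is a primal-dual solution $u_\star$ such that $\|u_t-u_\star\|^2_{\mathcal H}\le9A\delta^{-2}e^{-\delta t}$ for $t\ge1$.

*Proof:* See Appendix C.

### A. Bounded Hessian approximations

*Assumption 3.* For all $t$, the matrix $B_t$ is symmetric, $0\preceq B_t\preceq\nu I$, and $\|B_{t+1}s_t\|\le\|d_t\|$.

*Remark 1:* For BFGS, the last condition follows from the secant equation, so Assumption 3 reduces to the boundedness assumed in [1]. To enforce that bound, [1, Remark 2] replaces the BFGS matrix $\hat B_t$ by $B_t=(\hat B_t^{-1}+\nu^{-1}I)^{-1}$. This destroys the secant equation, but Assumption 3 still holds because $B_{t+1}s_t=(I+\hat B_{t+1}/\nu)^{-1}d_t$. The user may therefore choose $\nu$ freely. The first order variant $B_t=0$ is also covered.

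**Theorem 1.** Let Assumptions 1–3 hold, let $\mu_1,\mu_2>0$ be arbitrary, and let

$$\epsilon>2(M_f+\nu).$$

Define

$$\vartheta=\sqrt{\frac{2(M_f+\nu)}\epsilon},\qquad\delta=\frac{(1-\vartheta)\rho}{25\Lambda},\qquad\Phi_t=R_t+2b_t+\vartheta h_{t-1}+\nu\|v_{t-1}\|^2.$$

From any initialization, the iterates of (4) converge to a primal-dual solution $u_\star$, and

$$\|u_t-u_\star\|^2_{\mathcal H}\le10\,\Phi_1\,\delta^{-2}e^{-\delta t},\qquad t\ge1.$$

*Proof:* Put $S_t=N_t+2h_t$. We first show that $\Phi_t$ decreases by a multiple of $S_t$. Since $q_{t+1}=B_{t+1}s_t+B_{t+1}v_t$, Assumption 3 and (2) give

$$\|q_{t+1}\|\le\sqrt{M_fh_t}+\nu\|v_t\|,\qquad t\ge0.\tag{10}$$

For $t\ge1$, Young's inequality then yields

$$\begin{aligned}2(q_t-d_t)^\top v_t&\le2\|v_t\|\Big(\sqrt{M_fh_{t-1}}+\sqrt{M_fh_t}+\nu\|v_{t-1}\|\Big)\\&\le\vartheta(h_{t-1}+h_t)+\Big(\frac{2M_f}\vartheta+\nu\Big)\|v_t\|^2+\nu\|v_{t-1}\|^2.\end{aligned}$$

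Substituting in (9), we find

$$\Phi_{t+1}\le\Phi_t-N_t-2(1-\vartheta)h_t+\Big(\frac{2M_f}\vartheta+2\nu\Big)\|v_t\|^2.$$

Because $\vartheta<1$, the last coefficient is at most $2(M_f+\nu)/\vartheta=\vartheta\epsilon$. Hence

$$\Phi_{t+1}\le\Phi_t-(1-\vartheta)S_t,\qquad t\ge1.\tag{11}$$

Next we bound $\Phi_{t+1}$ in terms of $S_t+S_{t-1}$, for $t\ge2$. By (2) and $\epsilon>2m_f$,

$$\|s_{t+1}\|^2\le2\|s_t\|^2+2\|v_t\|^2\le\frac{2h_t}{m_f}+\frac{2N_t}{\epsilon}\le\frac{S_t}{m_f}.\tag{12}$$

By (2), (10), the Cauchy–Schwarz inequality and $\nu<\epsilon/2$,

$$\|d_t\|^2\le\frac{M_f}2S_t\le\frac\Lambda4S_t,\qquad\|q_{t+1}\|^2\le\Big(\frac{M_f}2+\frac{\nu^2}\epsilon\Big)S_t\le\frac\Lambda4S_t.$$

Likewise, $\|q_t\|^2\le\Lambda S_{t-1}/4$. Now rewrite (7) as

$$-K^\top r_{t+1}=q_{t+1}-q_t+d_t+\big[Dv_t+K^\top(r_{t+1}-r_t)\big].$$

The inner product of the bracket with a unit vector $a$ is $(a,0)^\top\mathcal H(w_{t+1}-w_t)\le\|a\|_D\sqrt{N_t}$. The bracket thus has norm at most $\sqrt{\Lambda S_t}$. Since $r_{t+1}$ lies in the range of $K$,

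$$\sigma\|r_{t+1}\|^2\le\Lambda\Big(2\sqrt{S_t}+\tfrac12\sqrt{S_{t-1}}\Big)^2\le\tfrac{17}4\Lambda(S_t+S_{t-1}).\tag{13}$$

The remaining terms of $\Phi_{t+1}$ satisfy

$$2b_{t+1}\le\Lambda\|s_{t+1}\|^2,\qquad\vartheta h_t+\nu\|v_t\|^2\le\frac{S_t}2\le\frac{\Lambda S_t}{4m_f}.$$

Together with (5), (12) and (13), these give

$$\Phi_{t+1}\le\Big(\frac{13\Lambda}{4m_f}+\frac{17\Lambda}{2\sigma}\Big)(S_t+S_{t-1})\le\frac{12\Lambda}\rho(S_t+S_{t-1}).$$

Let $\delta_1=(1-\vartheta)\rho/(12\Lambda)$, which is at most $1/24$. Adding (11) at $t-1$ and at $t$, we obtain $(1+\delta_1)\Phi_{t+1}\le\Phi_{t-1}$ for $t\ge2$. Since $\Phi_2\le\Phi_1$ and $\ln(1+\delta_1)\ge\frac{24}{25}\delta_1=2\delta$,

$$R_t\le\Phi_t\le(1+\delta_1)^{1-t/2}\Phi_1\le\tfrac{25}{24}\Phi_1e^{-\delta t}.$$

Finally, $\|q_t\|\le\nu\|s_t\|\to0$, so Lemma 3 applies. ∎

*Remark 2:* The proof uses $\epsilon$ only through $D-K^\top K\succeq\epsilon I$ and $\epsilon\le\Lambda$. In the threshold and in $\vartheta$, it can therefore be replaced by $\bar\epsilon=\epsilon+\lambda_{\min}(L_u)/(2\mu_1)$. The conditions of [1, Theorem 1] imply $\bar\epsilon>4M_f$. With the uniform error constant $M_f+\nu$, positivity of the rate in that theorem also requires $\bar\epsilon>(M_f+\nu)^2/M_f$. Multiplying the two inequalities gives $\bar\epsilon>2(M_f+\nu)$, so our parameter range contains that of [1]. The form of the conclusion differs: [1] contracts the distance at each step, whereas we bound it by a geometric sequence.

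### B. Unmodified BFGS

We now drop Assumption 3 and generate $B_t$ by (3). Define $\tau_t^i=\|q^i_t\|^2/\big((s^i_t)^\top q^i_t\big)$, with $\tau^i_t=0$ if $s^i_t=0$, and let $\tau_t=\max_i\tau^i_t$. Then

$$\|q_t\|^2\le\tau_tb_t.\tag{14}$$

An individual $\tau_t$ may be large, but its average is bounded independently of $d$.

**Lemma 4.** Let $\bar\tau=m(M_f+\|B_0\|)$. Then $\sum_{t=0}^{T-1}\tau_t\le T\bar\tau$ for all $T\ge1$.

*Proof:* See Appendix D.

**Lemma 5.** Let $\epsilon\ge2(M_f+c)$, and define

$$V_t=R_t+\tfrac52b_t+\tfrac32\|q_t\|^2_{D^{-1}},\qquad A_t=\frac{2\Lambda+M_f}\rho+15+\frac{2\tau_t}\epsilon,\qquad\omega=\frac{(M_f+c)^2}{\epsilon^3}+\frac c{\epsilon^2}.$$

For $t\ge1$,

$$V_{t+1}\le\Big[1-\frac1{4A_t}+\omega(\tau_t+2\tau_{t+1})\Big]V_t.\tag{15}$$

*Proof:* See Appendix E.

For large $\epsilon$, the contraction in (15) is of order $1/\epsilon$. The expansion is of order $1/\epsilon^2$ and is linear in $\tau_t,\tau_{t+1}$, so a bound on the average suffices.

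**Theorem 2.** Let Assumptions 1–2 hold. Let $\mu_1,\mu_2>0$ and the block diagonal matrix $B_0\succ0$ be arbitrary, and generate $B_t$ by (3). Put $\Theta=\bar\tau/\rho$ and suppose that

$$\epsilon\ge12M_f\sqrt\Theta+120\,c\,\Theta.\tag{16}$$

From any initialization, the iterates of (4) converge to a primal-dual solution $u_\star$, and

$$\|u_t-u_\star\|^2_{\mathcal H}\le10\,V_1\,\delta^{-2}e^{-\delta t},\qquad\delta=\frac\rho{20\epsilon},\qquad t\ge1.$$

*Proof:* Since $\Theta\ge2$, condition (16) gives $M_f\le\epsilon/16$ and $\rho\le c\le\epsilon/240$. Thus Lemma 5 applies. Using $1+a\le e^a$, we obtain for $T\ge1$

$$V_{T+1}\le V_1\exp\Big\{-\sum_{t=1}^T\frac1{4A_t}+\omega\sum_{t=1}^T(\tau_t+2\tau_{t+1})\Big\}.\tag{17}$$

By Lemma 4, the mean of $\tau_1,\dots,\tau_T$ is at most $2\bar\tau$. Also, $4\bar\tau/\epsilon\le4c\Theta/\epsilon<1$. Therefore

$$\frac1T\sum_{t=1}^TA_t\le\frac{2\epsilon+2c+M_f+16\rho}\rho\le\frac{5\epsilon}{2\rho}.$$

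By convexity of $a\mapsto1/a$, the first sum in (17) is at least $T\rho/(10\epsilon)=2\delta T$.

By Lemma 4 again, the second sum in (17) is at most $3(T+2)\bar\tau$. Condition (16) implies $12\sqrt\Theta(M_f+c)\le\epsilon$ and $120c\Theta\le\epsilon$, so

$$3\bar\tau\omega=\frac{3\rho}\epsilon\Big[\frac{\Theta(M_f+c)^2}{\epsilon^2}+\frac{c\Theta}\epsilon\Big]\le\frac{3\rho}\epsilon\Big(\frac1{144}+\frac1{120}\Big)\le\delta.$$

Hence $V_{T+1}\le V_1e^{-\delta(T-2)}$, and $V_t\le e^{3\delta}V_1e^{-\delta t}$ for all $t\ge1$. This bounds $R_t$ and shows that $q_t\to0$. Since $\delta\le1/4800$, we have $9e^{3\delta}\le10$, and Lemma 3 completes the proof. ∎

**Corollary 1.** Fix $\mu_2/\mu_1$ and scale both parameters so that $\sigma=m_f$.

(a) Under Assumption 3, the choice $\epsilon=8(M_f+\nu)$ gives

$$1/\delta=400(\kappa+\nu/m_f)+50\chi.$$

For $\nu=O(M_f)$, this is $O(\kappa+\chi)$ iterations per digit.

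(b) For unmodified BFGS with $\|B_0\|\le M_f$, equality in (16) gives

$$1/\delta\le240\sqrt{2m}\,\kappa^{3/2}+4800\,m\chi\kappa.$$

*Proof:* Here $\rho=m_f$ and $c=\chi m_f$. Substitute $\vartheta=1/2$ in Theorem 1 and $\Theta\le2m\kappa$ in Theorem 2. ∎

*Remark 3:* Unlike the threshold in Theorem 1, condition (16) depends on the network and on the penalty parameters. The bound in (b) improves on $\kappa^2$ when $\kappa$ is large relative to $m\chi$. We have not optimized the numerical constants.

## V. WORST-CASE INSTANCES

We now show that the order $\kappa$ in Corollary 1(a) cannot be improved. If $D$ is small, the method inherits a cycle of the scalar secant method, for which four-cycles are a known phenomenon [19]. If $D$ is large, the method is slow on a quadratic.

**Theorem 3.** For each $m\ge2$ there is a constant $C_m$ with the following property. Take any connected graph on $m$ agents, any $m_f,M_f$ with $\kappa\ge12$, and any $\epsilon,\mu_1,\mu_2>0$. There are smooth costs satisfying Assumption 1, with $d=1$ and $g=0$, and an initialization including $B_0$, such that the iterates of (3)–(4) satisfy $m_fI\preceq B_t\preceq M_fI$ for all $t$ and

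$$\limsup_{t\to\infty}\|x_t-x_\star\|^{1/t}\ge1-\frac{C_m}\kappa.$$

*Proof:* Put $L=L_s/(2\mu_1)$, so that $0\preceq L\preceq D\preceq\Lambda I$. Start with $\lambda_0=0$ and $\theta_0=x_0^l$. Since $g=0$, these relations persist, and (4) becomes

$$(B_t+D)s_t+\nabla F(x_t)+E_s^\top\alpha_t+Lx_t=0,\qquad\alpha_{t+1}=\alpha_t+\tfrac1{2\mu_1}E_sx_{t+1}.\tag{18}$$

For $d=1$, update (3) is $B^i_{t+1}=d^i_t/s^i_t$ whenever $s_t^i\ne0$. Both instances below have $x_\star=0$.

*A cycle for small $\Lambda$.* Let $\beta=M_f/12$. Choose a smooth even function $\psi$ supported in $[-\frac1{10},\frac1{10}]$, with $0\le\psi\le11$ and $\int_0^{1/10}\psi=1$. Give every agent a cost with derivative

$$f'(a)=\beta\Big(a+\int_0^a\psi\Big).$$

Then $f'$ is odd, $m_f\le f''\le M_f$, and $f'(a)=\beta(a+1)$ for $a\ge\frac1{10}$.

For vectors with $\xi>\zeta>\frac1{10}$ componentwise, set $x_0=\xi$, $x_1=\zeta$ and $x_{t+2}=-x_t$ for all integers $t$. Let $B_t$ consist of the secant slopes between $x_{t-1}$ and $x_t$, and let $\alpha_t=\frac1{4\mu_1}E_s(x_t+x_{t-1})$. Then (3) and the second equation of (18) hold.

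By oddness, the first equation of (18) needs checking only at $t=1$ and $t=2$. With componentwise division, these two equations read

$$\begin{aligned}\xi-\mathbf 1&=\beta^{-1}\big[\tfrac12L(\xi+3\zeta)-D(\xi+\zeta)\big],\\ 2\,\frac{\xi-\zeta}{\xi+\zeta}-\zeta-\mathbf 1&=\beta^{-1}\big[\tfrac12L(3\xi-\zeta)-D(\xi-\zeta)\big].\end{aligned}$$

Regard the matrices $L/\beta$ and $D/\beta$ as parameters. When both vanish, $\xi=\mathbf 1$ and $\zeta=(\sqrt5-2)\mathbf 1$ solve the system. The Jacobian in $(\xi,\zeta)$ there is block triangular, with diagonal blocks $I$ and $-\big(1+4/(\sqrt5-1)^2\big)I$, so it is invertible.

The implicit function theorem gives $\eta_m>0$, depending only on $m$, such that a solution with $\xi>\zeta>\frac1{10}$ exists whenever $\Lambda\le\eta_m\beta$. The iterates then cycle, and the limit superior equals $1$.

*A slow mode for $\Lambda>\eta_m\beta$.* Take $f^i(a)=m_fa^2/2$ and $B_0=m_fI$, so that $B_t=m_fI$ for all $t$. Define

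$$P(z)=(1-2z)L-zm_fI+z^2(m_fI+D).$$

Suppose that $P(z)\xi=0$ with $z\in\mathbb C\setminus\{0\}$ and $\xi\ne0$. Substitution shows that

$$x_t=(1-z)^t\xi,\qquad\alpha_t=\frac{z-1}{2\mu_1z}E_sx_t$$

solve (18). So do their real and imaginary parts, and one of these has $\limsup_t\|x_t\|^{1/t}=|1-z|\ge1-|z|$. It remains to find a small nonzero root of $\det P$.

Let $0=\ell_1<\ell_2\le\dots\le\ell_m$ be the eigenvalues of $L$. In an orthonormal eigenbasis beginning with $\mathbf 1/\sqrt m$, the off-diagonal entries of $P(z)$ are $O(z^2)$. Thus $\det P(z)$ equals the product of the diagonal entries up to $O(z^4)$, which gives

$$\det P(z)=-m_f\ell_2\cdots\ell_m\,z\,\big(1-\gamma z+O(z^2)\big),$$

$$\gamma=1+\frac{\operatorname{tr}D}{m\,m_f}+\sum_{j=2}^m\Big(2+\frac{m_f}{\ell_j}\Big)\ge\frac\Lambda{m\,m_f}.$$

The polynomial $\det P$ has degree $2m$, and the reciprocals of its $2m-1$ nonzero roots sum to $\gamma$. Some nonzero root therefore satisfies

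$$|z|\le\frac{2m-1}\gamma\le\frac{2m^2m_f}\Lambda\le\frac{24m^2}{\eta_m\kappa}.$$

The theorem holds with $C_m=24m^2/\eta_m$. ∎

*Remark 4:* Theorem 3 concerns guarantees that hold from every initialization, as Theorems 1 and 2 do. In this sense, on a fixed network, optimally tuned BFGS-ADMM with matrices bounded by $M_f$ needs $\Theta(\kappa)$ iterations per digit in the worst case. In particular, it cannot match accelerated methods such as [4]. Without a bound on the matrices, our results place the exponent of $\kappa$ between $1$ and $3/2$, and its exact value remains open.

## APPENDIX

### A. Proof of Lemma 1

For $t\ge1$, optimality in the proximal step gives $\lambda_t=\lambda_{t-1}+(x_t^l-\theta_t)/\mu_2\in\partial g(\theta_t)$, as in [1, Lemma 2]. The dual updates give

$$r_t=\begin{bmatrix}E_sx_t/\sqrt{2\mu_1}\\(x_t^l-\theta_t)/\sqrt{\mu_2}\end{bmatrix}=K(x_t-\mathbf 1\otimes\theta_t).\tag{19}$$

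Thus $r_t$ lies in the range of $K$, and

$$K^\top r_t=\tfrac1{2\mu_1}L_sx_t+\tfrac1{\mu_2}C^\top(x_t^l-\theta_t).$$

Since $K^\top y_t=E_s^\top\alpha_t+C^\top\lambda_t$, the primal update is (6). Subtracting (6) at $t$ from (6) at $t+1$ gives (7).

By (19), $Ks_t+r_t-r_{t+1}=\big(0,(\theta_{t+1}-\theta_t)/\sqrt{\mu_2}\big)$. The left side of (8) is therefore $(\lambda_{t+1}-\lambda_t)^\top(\theta_{t+1}-\theta_t)$, which is nonnegative by monotonicity of $\partial g$. ∎

### B. Proof of Lemma 2

We have $R_{t+1}-R_t+N_t=2w_{t+1}^\top\mathcal H(w_{t+1}-w_t)$, and

$$w_{t+1}^\top\mathcal H(w_{t+1}-w_t)=s_{t+1}^\top\big[Dv_t+K^\top(r_{t+1}-r_t)\big]+r_{t+1}^\top\big[Kv_t+r_{t+1}-r_t\big].$$

By (7), the first bracket equals $-(q_{t+1}-q_t+d_t)-K^\top r_{t+1}$. By (8), the second summand is at most $r_{t+1}^\top Ks_{t+1}$. The terms containing $K$ cancel, so

$$w_{t+1}^\top\mathcal H(w_{t+1}-w_t)\le-s_{t+1}^\top(q_{t+1}-q_t+d_t)=-b_{t+1}+b_t-h_t+(q_t-d_t)^\top v_t.$$

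This is (9). ∎

### C. Proof of Lemma 3

Since $1-e^{-\delta/2}\ge\delta/3$ for $0<\delta\le1$,

$$\sum_{k\ge t}\|u_{k+1}-u_k\|_{\mathcal H}\le3\sqrt A\,\delta^{-1}e^{-\delta t/2}.$$

By (5), $\mathcal H\succ0$. Hence $u_t$ converges to some $u_\star$ with the stated bound.

Because $r_t\to0$, (19) gives $E_sx_\star=0$ and $\theta_t\to x_\star^l$. The graph of $\partial g$ is closed, so $\lambda_\star\in\partial g(x_\star^l)$. Passing to the limit in (6) gives the remaining KKT condition. ∎

### D. Proof of Lemma 4

Take traces in (3), use (2), and sum over $t$ to obtain

$$\sum_{t=0}^{T-1}\tau_t^i\le\operatorname{tr}(B_0^i-B_T^i)+TM_f.$$

By (3), $B_0^i-B_T^i$ is a positive semidefinite matrix of rank at most $T$ minus a positive semidefinite matrix. It therefore has at most $T$ positive eigenvalues. Each is at most $\|B_0\|$, since $B_0^i-B_T^i\preceq B_0^i$. Thus the trace is at most $T\|B_0\|$. Summing over $i$ and using $\tau_t\le\sum_i\tau_t^i$ proves the claim. ∎

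### E. Proof of Lemma 5

Write $J_t=\|q_t\|^2_{D^{-1}}$ and

$$Z_t=b_t+N_t+2h_t+2\|p_t\|^2_{D^{-1}}.$$

Since $R_t\le V_t$, inequality (15) follows from the three estimates

$$V_{t+1}\le V_t-\tfrac14Z_t+(\tau_t+2\tau_{t+1})\frac{\|p_t\|^2}{\epsilon^2},\tag{20}$$

$$V_t\le A_tZ_t,\tag{21}$$

$$\|p_t\|^2\le\epsilon^2\omega R_t.\tag{22}$$

*Proof of (20).* Arrange (7) as $q_{t+1}+p_t=q_t-Dv_t$ and as $q_{t+1}+Dv_t=q_t-p_t$. Taking squared $D^{-1}$-norms gives

$$J_{t+1}+2q_{t+1}^\top D^{-1}p_t+\|p_t\|^2_{D^{-1}}=J_t-2q_t^\top v_t+\|v_t\|_D^2,\tag{23}$$

$$J_{t+1}+2q_{t+1}^\top v_t+\|v_t\|_D^2=J_t-2q_t^\top D^{-1}p_t+\|p_t\|^2_{D^{-1}}.\tag{24}$$

Symmetry of $B_{t+1}$ and the secant equation give $q_{t+1}^\top s_t=s_{t+1}^\top d_t$. Hence

$$q_{t+1}^\top v_t=b_{t+1}-h_t-d_t^\top v_t.$$

Substitute this in (24). Then add (9), (23) and one half of (24). The terms $q_t^\top v_t$ cancel, leaving

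$$\begin{aligned}R_{t+1}+3b_{t+1}+\tfrac32J_{t+1}\le{}&R_t+2b_t+\tfrac32J_t-N_t-h_t-\tfrac12\|p_t\|^2_{D^{-1}}\\&-d_t^\top v_t+\tfrac12\|v_t\|_D^2-(q_t+2q_{t+1})^\top D^{-1}p_t.\end{aligned}\tag{25}$$

By (2) and $M_f+c\le\epsilon/2$,

$$-d_t^\top v_t+\tfrac12\|v_t\|_D^2\le\tfrac12h_t+\tfrac12(M_f+\epsilon+c)\|v_t\|^2\le\tfrac12h_t+\tfrac34N_t.$$

By (14), $\|D^{-1}\|\le1/\epsilon$ and Young's inequality,

$$|q_t^\top D^{-1}p_t|\le\tfrac14b_t+\frac{\tau_t\|p_t\|^2}{\epsilon^2},\qquad2|q_{t+1}^\top D^{-1}p_t|\le\tfrac12b_{t+1}+\frac{2\tau_{t+1}\|p_t\|^2}{\epsilon^2}.$$

Inserting these three bounds in (25) gives (20).

*Proof of (21).* By (5), the Cauchy–Schwarz inequality and $c\le\epsilon/2$,

$$\|r_{t+1}-r_t\|\le\|Kv_t+r_{t+1}-r_t\|+\sqrt c\,\|v_t\|\le\sqrt{3N_t/2}.$$

The vector $2r_{t+1}-r_t$ lies in the range of $K$, and $K^\top(2r_{t+1}-r_t)=p_t-d_t$. Writing $r_t=(2r_{t+1}-r_t)-2(r_{t+1}-r_t)$, we obtain

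$$\|r_t\|^2\le\Big(\frac{\sqrt\Lambda\,\|p_t\|_{D^{-1}}+\sqrt{M_fh_t}}{\sqrt\sigma}+\sqrt{6N_t}\Big)^2\le\Big(\frac{\Lambda+M_f}{2\sigma}+6\Big)Z_t.$$

Also, $2\|s_t\|^2\le Z_t/m_f$ by (2), and $J_t\le\tau_tb_t/\epsilon$ by (14). With (5), these yield

$$V_t\le\Big(\frac\Lambda{m_f}+\frac{\Lambda+M_f}\sigma+12+\frac52+\frac{3\tau_t}{2\epsilon}\Big)Z_t\le A_tZ_t.$$

*Proof of (22).* Let $a=Ks_t+r_t$. By (8),

$$\|2r_{t+1}-a\|^2=\|a\|^2-4r_{t+1}^\top(a-r_{t+1})\le\|a\|^2.$$

Since $p_t=d_t+K^\top Ks_t+K^\top(2r_{t+1}-a)$, it follows that $\|p_t\|\le(M_f+c)\|s_t\|+\sqrt c\,\|a\|$. The Cauchy–Schwarz inequality and (5) give

$$\|p_t\|^2\le\Big(\frac{(M_f+c)^2}\epsilon+c\Big)\big(\epsilon\|s_t\|^2+\|a\|^2\big)\le\epsilon^2\omega R_t.\qquad∎$$
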